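# Depth-based classification of relational data without labels: minimax rates and the metric entropy of Tukey depth

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** 62H30, 62G05, 62C20, 41A46

**Keywords:** Community detection, Complex network, Data depth, Metric entropy, Minimax rate

## Abstract

In the depth-based network classification model of Zhang, Tian, Guan and Gel, the probability of a link depends on how deep the attributes of its endpoints lie in two classes. We ask what such a network reveals when no label is observed. We use Tukey depth and treat the case in which links depend on the classes only through the difference of the two depths.

Suppose that the link coefficients are known and that the class densities on the unit ball of $\mathbb R^p$ are bounded away from zero and infinity. No smoothness is assumed. If the expected number of links has order $M$, the minimax rate for recovering the depth difference is $M^{-(p+1)/(4p+2)}$ for $p\ge3$, and $M^{-4/13}$ up to logarithms for $p=2$. The same rates hold for the maximum-depth classifier under a depth-weighted loss.

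To prove this we determine the metric entropy of the depth functions of such densities. Its order is $\varepsilon^{-2p/(p+1)}$ for $p\ge3$. In the plane it is $\varepsilon^{-5/4}$ up to logarithms, polynomially smaller than the entropy of the halfplane probabilities that define the depth. When labels follow a logistic regression, the Bayes error is attained asymptotically, up to an exchange of the classes, even with unknown coefficients. Our procedures use exhaustive search.

## 1. Introduction

Relational data often come with many node attributes and few class labels. Data depth [19,24] summarizes an attribute vector by its centrality within a class, and comparing its depths in two classes gives a nonparametric classifier [7,10]. Such classifiers need labeled observations to compute the depths. Depth has also been used for community detection with prior information [18].

Zhang, Tian, Guan and Gel [23] gave depth a different role. In their depth-based network classification (DNC) model, class depths enter the probability of every link. They study supervised prediction when link probabilities have order $n^{-\gamma}$ with $0<\gamma<1/3$. As a future direction they propose an unsupervised version, which would detect communities from the shape of the attribute data. Their model makes this plausible, because each link is a noisy measurement of the depth functions. It thus leads to a regression problem in which the unknown regression function is built from the depths of unknown distributions.

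Existing theory does not determine how hard this problem is. Block models with attributes [3,5] use a direct dependence of links on labels. Attribute-driven node effects can be estimated under Hölder smoothness [21], but a rough density gives only a Lipschitz bound for its depth. Depth functions are also quasi-concave, and bounded quasi-concave regression has root mean squared minimax rate $n^{-1/(p+1)}$ for $p\ge4$ [13]. Both descriptions lead to exponents that vanish as $p$ grows.

The closest geometric result is Matoušek's discrepancy bound [11]. It approximates all halfspace probabilities within $\varepsilon$ by $O(\varepsilon^{-2p/(p+1)})$ points, and hence approximates the depth as well; see [1]. This gives no lower bound. Depth retains only a minimum over directions and need not determine the distribution [14].

Our goal is to find how accurately an unlabeled network determines the maximum-depth classifier. We remove the direct effect of labels on links, so that class shape is the only signal. For known link coefficients and class densities bounded above and below on a ball, we obtain the minimax rate for all $0\le\gamma<2$. It is sharp up to constants for $p\ge3$ and up to logarithms for $p=2$. Its exponent in the number of links exceeds $1/4$ in every dimension. In the plane, the exponent suggested by discrepancy theory is not the correct one.

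Section 2 presents the model, the classification rule and the theorems. Section 3 compares the rates, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Depth-based network classification without labels

We recall Tukey depth (Section 2.1), specify the model (Section 2.2), define the rule (Section 2.3) and state its properties (Section 2.4).

### 2.1. Background on Tukey depth

The Tukey depth of $x\in\mathbb R^p$ in a distribution $F$ is
$$D(x,F)=\inf\{F(H): H\text{ is a closed halfspace},\ x\in H\}.$$
It satisfies
$$\sup_x|D(x,F)-D(x,F')|\le\sup_H|F(H)-F'(H)|.\tag{1}$$

Let $\lambda$ be the uniform probability measure on the closed unit ball $\mathbb B$. We write $\|\cdot\|_q$ for the norm of $L^q(\lambda)$, $q<\infty$, and $\|\cdot\|_\infty$ for the supremum norm.

**Definition 1.** For $0<b\le1/2$, let $\mathcal F_b$ be the set of probability measures with $b\lambda\le F\le\lambda/b$, and let $\mathcal T_b=\{D(\cdot,F):F\in\mathcal F_b\}$. For a class $\mathcal T$, let $\mathcal N_q(\varepsilon,\mathcal T)$ be the least number of $\|\cdot\|_q$-balls of radius $\varepsilon$ that cover it. Its logarithm is the metric entropy.

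### 2.2. The model framework

Node $i\le n$ has attributes $X_i\in\mathbb R^p$ and a label $Y_i\in\{0,1\}$. Classes 1 and 0 have attribute distributions $F$ and $G$, and
$$\Delta(x)=D(x,F)-D(x,G).$$
The maximum-depth classifier [7] assigns $x$ according to the sign of $\Delta(x)$. Given $X=(X_i)$ and $Y=(Y_i)$, the directed links $a_{ij}$, $i\ne j$, are independent, with
$$\operatorname{logit}\Pr(a_{ij}=1\mid X,Y)=\omega-\gamma\ln n+\phi_1\Delta(X_i)+\phi_2\Delta(X_j).\tag{2}$$
As in [23], we also consider the version based on the empirical class distributions $F_n,G_n$:
$$\operatorname{logit}\Pr(a_{ij}=1\mid X,Y)=\omega-\gamma\ln n+\phi_1\Delta_n(X_i)+\phi_2\Delta_n(X_j),\tag{3}$$
where $\Delta_n=D(\cdot,F_n)-D(\cdot,G_n)$ and an empty class has depth zero. We observe only $X$ and $A=(a_{ij})$.

These are the DNC models with four equal intercepts and with the opposite-sign pattern of depth coefficients used in the simulations of [23].

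**Assumption C1** (*Link parameters*). The dimension $p\ge2$ and the exponent $\gamma\in[0,2)$ are fixed and known. The coefficients are fixed, $\phi_1+\phi_2\ne0$, and $|\omega|,|\phi_1|,|\phi_2|\le L$ for a known $L$.

**Assumption C2** (*Class distributions*). The pairs $(X_i,Y_i)$ are i.i.d., both classes have positive probability, and $F,G\in\mathcal F_b$ for a known $b$.

Put $M=n^{2-\gamma}$, the order of the expected number of links. Degrees are bounded in expectation when $\gamma=1$, and most nodes are isolated when $\gamma>1$.

### 2.3. Classification rule

Take a minimal $\varepsilon$-cover of $\mathcal T_b$ in the supremum norm, with centers taking values in $[0,1]$. Let $\hat\Delta$ maximize the likelihood of $A$ given $X$ over all differences of two centers. Assign node $i$ to class 1 when $\hat\Delta(X_i)\ge0$. We take $\varepsilon$ equal to the upper rate in the relevant theorem.

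Write $\|v\|_n^2=n^{-1}\sum_iv(X_i)^2$, and likewise for vectors. For assignments coded as $\hat y\in\{-1,1\}^n$, the depth-weighted disagreement with the maximum-depth classifier is
$$R_n(\hat y)=\frac1n\sum_{i=1}^n|\Delta(X_i)|\,1\{\hat y_i\Delta(X_i)<0\}.$$
The assignments obtained from any estimator $\hat\Delta$ satisfy $R_n\le\|\hat\Delta-\Delta\|_n$.

### 2.4. Theoretical properties

Positive constants $c,C$ may depend on $p$, $b$ and the constants in C1, and may change from line to line. Define
$$\underline r=\overline r=M^{-(p+1)/(4p+2)}\quad(p\ge3),$$
$$\underline r=(M\sqrt{\ln M})^{-4/13},\qquad\overline r=(M/\ln^2M)^{-4/13}\quad(p=2).$$

**Theorem 1.** *Consider model (2) under C1 and C2, with $\omega,\phi_1,\phi_2$ known. For large $n$,*
$$c\,\underline r\le\inf_{\hat y}\sup\mathrm ER_n(\hat y)\le\inf_{\hat\Delta}\sup\big(\mathrm E\|\hat\Delta-\Delta\|_n^2\big)^{1/2}\le C\,\overline r.$$
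*The infima are over all functions of $(X,A)$, and the suprema are over all laws satisfying C2. The rule of Section 2.3 attains the upper bound.*

Theorem 1 rests on the following result, which does not involve networks.

**Theorem 2.** *Let $p\ge2$ and let $\varepsilon>0$ be small enough.*

*(i) For every probability measure $P$ on $\mathbb R^p$ and every $B\ge1$,*
$$\ln\mathcal N_\infty\big(\varepsilon,\{D(\cdot,F):F\le BP\}\big)\le C_p(B/\varepsilon)^{2p/(p+1)}.$$

*(ii) If $p\ge3$ and $1\le q\le\infty$, then*
$$c\,\varepsilon^{-2p/(p+1)}\le\ln\mathcal N_q(\varepsilon,\mathcal T_b)\le C\varepsilon^{-2p/(p+1)}.$$

*(iii) If $p=2$ and $1\le q\le\infty$, then*
$$c\,\varepsilon^{-5/4}\{\ln(1/\varepsilon)\}^{-1/2}\le\ln\mathcal N_q(\varepsilon,\mathcal T_b)\le C\varepsilon^{-5/4}\ln^2(1/\varepsilon).$$

Part (i) is the entropy counterpart of [11] and follows from known Gaussian techniques [9,17]. The new parts are the lower bounds and the planar upper bound.

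For the empirical model, which is the one fitted in [23], an upper bound holds for arbitrary attributes, including discrete and mixed ones.

**Theorem 3.** *Consider model (3) under C1, with $\omega,\phi_1,\phi_2$ known. Given $b$, there is an estimator based on $(X,A)$ such that*
$$\mathrm E\big(\|\hat\Delta-\Delta_n\|_n^2\mid X,Y\big)\le CM^{-(p+1)/(2p+1)}$$
*for every configuration $X$ and every labeling $Y$ with at least $bn$ nodes in each class.*

The maximum-depth classifier need not be the Bayes classifier. Under the logistic label model of [23], the network identifies the latter too. Put $\eta_\beta(x)=\{1+\exp(-\beta^\top x)\}^{-1}$.

**Theorem 4.** *Assume C1 and either (2) or (3). Let the pairs $(X_i,Y_i)$ be i.i.d., with $X_i\sim P\in\mathcal F_b$ and $\Pr(Y_i=1\mid X_i)=\eta_\beta(X_i)$, where $0<|\beta|\le L$. There is a rule using only $(X,A)$ and $\gamma,b,L$ whose proportion $e_n$ of misclassified nodes satisfies*
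$$\min(e_n,1-e_n)\to\mathrm E\min\{\eta_\beta(X_1),1-\eta_\beta(X_1)\}\quad\text{in probability}.$$

The limit is the error of the Bayes rule based on the attributes. The unlabeled attributes alone contain no information about $\beta$, since their law is $P$ for every $\beta$.

## 3. Comparison of rates

Table 1 takes $\gamma=1$, so that $M=n$. It compares Theorem 1 with the minimax regression rates for two standard classes that contain the depth functions.

**Table 1.** Exponents $t$ in the root mean squared rate $n^{-t}$, ignoring logarithms.

| Class | $p=2$ | $p=3$ | $p=5$ | $p=10$ | $p\to\infty$ |
|---|---|---|---|---|---|
| Lipschitz | 1/4 | 1/5 | 1/7 | 1/12 | 0 |
| Quasi-concave, $p\ge4$ [13] | | | 1/6 | 1/11 | 0 |
| Tukey depth (Theorem 1) | 4/13 | 2/7 | 3/11 | 11/42 | 1/4 |

Since the exponent in Theorem 2(i) is below 2, the bracketing central limit theorem [20] also shows that $\{D(\cdot,F):F\le BP\}$ is a Donsker class in every dimension, for every sampling distribution.

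In the plane, the functions $H\mapsto F(H)$ with $F\in\mathcal F_b$ have supremum-norm entropy of order $\varepsilon^{-4/3}$ (Remark 1). Covering these functions would give only the rate exponent $3/10$.

The following heuristic explains why the plane differs. Random density oscillations at scale $h$ change halfspace probabilities by about $h^{(p+1)/2}$. Tilting a minimizing halfspace through an angle $h$ costs about $h^2$. For $p\ge3$, the cost keeps the minimizing direction nearly fixed, and the depth responds linearly. For $p=2$, many directions compete, and the minimum discards most of them.

## 4. Discussion

When links depend only on the difference of two Tukey depths, an unlabeled network suffices to learn the maximum-depth classifier. Under C1 and C2, with known coefficients, Theorem 1 gives the optimal exponent in every dimension.

Several questions remain. The planar bounds differ by a logarithmic factor. The likelihood search is exhaustive, and we do not know whether the rates can be attained in polynomial time. Unequal intercepts add block-model information, so our lower bounds do not apply to that case. Finally, the corresponding entropies of projection and simplicial depth would show how the choice of depth affects the amount of relational data required.

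## Appendix

We begin with a likelihood bound whose argument goes back to [2].

**Lemma 1.** *Let $n\ge4$. Suppose that the links are independent with logits $s_i+r_j-\gamma\ln n$. Let $(\hat s,\hat r)$ maximize the likelihood over a finite set $\Theta\subset\mathbb R^n\times\mathbb R^n$. If the true and candidate coordinates are bounded by a constant, then*
$$\mathrm E\|\hat s+\hat r-s-r\|_n^2\le C\min_{(s',r')\in\Theta}\big(\|s'-s\|_n^2+\|r'-r\|_n^2\big)+\frac{C\ln|\Theta|}M.$$

**Proof.** On the relevant range of logits, the second derivative of $\ln(1+e^t)$ is comparable to $n^{-\gamma}$. For one link, the Kullback–Leibler divergence and the negative logarithm of the Hellinger affinity are therefore both comparable to $n^{-\gamma}$ times the squared difference of logits.

Let $\ell_\theta$ be the likelihood ratio of a candidate $\theta$ to the truth, and put $\mathcal A_\theta=\mathrm E\sqrt{\ell_\theta}$. For every $\theta^*\in\Theta$,
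$$-2\ln\mathcal A_{\hat\theta}\le2\ln\sum_{\theta\in\Theta}\frac{\sqrt{\ell_\theta}}{\mathcal A_\theta}-\ln\ell_{\theta^*}.$$
By Jensen's inequality, the right side has mean at most $2\ln|\Theta|$ plus the divergence from the truth to $\theta^*$. The lemma follows because, for all vectors $u,v$,
$$(n^2/2-n)\|u+v\|_n^2\le\sum_{i\ne j}(u_i+v_j)^2\le2n^2(\|u\|_n^2+\|v\|_n^2).$$
For the first inequality, note that the sum over all $i,j$ equals $n^2\{\operatorname{var}u+\operatorname{var}v+(\bar u+\bar v)^2\}$. ∎

**Proof of Theorem 2(i).** We use two published results.

- By Haussler's packing lemma [8], [12, Lemma 5.14], a family of halfspaces with pairwise distances $P(H\triangle H')>t$, $0<t\le1$, has at most $C_pt^{-p}$ members. The case of general $P$ follows from the empirical case by sampling.
- By Šidák's inequality [16], the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

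For $0\le k\le K$, let $\mathcal H_k$ be a maximal $2^{-k}$-separated family. To each $H\in\mathcal H_k$, $k\ge1$, attach $\xi=1_H-1_{H'}$, where $H'$ is nearest to $H$ in $\mathcal H_{k-1}$. At level zero use $\xi=1_H$. Level $k$ has at most $C2^{pk}$ functions, each of squared $L^2(P)$ norm at most $2^{1-k}$.

Let $\Gamma$ be the standard Gaussian measure on their span. Fix an integer $k_0\ge0$, put $m=2^{pk_0}$, and let
$$\mathcal C=\{z:|\langle z,\xi\rangle|\le2^{-k_0/2-|k-k_0|/4}\text{ for all $k$ and all $\xi$ at level $k$}\}.$$
Šidák's inequality gives
$$-\ln\Gamma(\mathcal C)\le C\sum_{k<k_0}2^{pk}(1+k_0-k)+C\sum_{k\ge k_0}2^{pk}e^{-c2^{(k-k_0)/2}}\le Cm.$$

Let $f$ range over the projections of $B^{-1}dF/dP$ onto the span. These have norm at most one, so symmetry of $\mathcal C$ gives $\Gamma(\sqrt m f+\mathcal C)\ge e^{-m/2}\Gamma(\mathcal C)$. A maximal family $(f_j)$ with disjoint translates thus has at most $e^{Cm}$ members.

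Every $f$ satisfies $\sqrt m(f-f_j)\in2\mathcal C$ for some $j$. Summing along the levels shows that the corresponding measures obey
$$\sup_H|F(H)-F_j(H)|\le CB\{m^{-(p+1)/(2p)}+2^{-K}\}.$$
Take $K$ large and $m$ of order $(B/\varepsilon)^{2p/(p+1)}$, and apply (1). ∎

**Proof of the upper bound in Theorem 2(iii).** Fix $F\in\mathcal F_b$ and put
$$K=\lceil2\log_2(1/\varepsilon)\rceil,\qquad h=\varepsilon^{3/4}/K,\qquad w=\varepsilon^{1/2}.$$
Steps 1–3 prove the following statement, and Step 4 turns it into a cover.

*Claim.* There are at most $CK\varepsilon^{-5/4}$ halfplanes $H_i$, called anchors, such that every $x\in\mathbb B$ lies in a halfplane $H$ with
$$F(H)\le D(x,F)+2\varepsilon,\qquad\min_i\lambda(H\triangle H_i)\le Ch.$$

**Step 1** (*Regularity of directional quantiles*). This step uses the classical half-derivative smoothing of the planar Radon transform [15]. Let $f$ be the Lebesgue density of $F$. Let $\chi$ be a smooth radial probability density supported in $\mathbb B$, and put $\chi_k(y)=4^k\chi(2^ky)$. The law $\tilde F$ with density $f*\chi_K$ differs from $F$ by at most $C\varepsilon^2$ on every halfplane.

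Write $e(\theta)=(\cos\theta,\sin\theta)$ and $H(\theta,s)=\{y:y\cdot e(\theta)\le s\}$. Let $\rho(\theta,\cdot)$ and $Q(\theta,\cdot)$ be the density and quantile function of $y\cdot e(\theta)$ under $\tilde F$.

The density of $\tilde F$ is bounded above, is bounded below on $(1-\varepsilon^2)\mathbb B$, and vanishes outside $(1+\varepsilon^2)\mathbb B$. A small circular cap of area $t$ has chord length comparable to $t^{1/3}$. Hence, for $h/2\le t\le3/4$,
$$\rho(\theta,Q(\theta,t))\asymp t^{1/3},\qquad\partial_tQ=1/\rho,\qquad|\partial_\theta Q|\le2.\tag{4}$$

Decompose $\rho=\sum_{k=0}^Ku_k$. Here $u_0$ is the Radon transform of $f*\chi_0$, and $u_k$ is that of $f*(\chi_k-\chi_{k-1})$ for $k\ge1$. The Fourier transform of $u_k$ in $s$ is $(m_k\hat f)(\tau e(\theta))$, where $m_k$ is radial and
$$|m_k(\xi)|\le C\min(2^{-k}|\xi|,2^k/|\xi|),\qquad k\ge1.$$
Plancherel's identity in polar coordinates yields
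$$\iint u_k^2\le C\int\frac{|m_k\hat f|^2}{|\xi|}\,d\xi\le C2^{-k},$$
$$\iint|\nabla u_k|^2\le C\int|m_k|^2|\xi|\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\xi\le C2^k.$$
The resulting bounds also hold for the smooth function $u_0$. Thus $\Phi=\sum_k(2^ku_k^2+2^{-k}|\nabla u_k|^2)$ satisfies $\iint\Phi\le CK$.

For a $C^1$ function $v$ on $I=[\theta,\theta']$ and any $T>0$,
$$|v(\theta')-v(\theta)|^2\le C\int_I(Tv^2+T^{-1}v'^2).$$
For $|I|\le1/T$ this is Cauchy–Schwarz. Otherwise, bound each endpoint value by averaging over an adjacent subinterval of length $1/T$. Apply this to $v=u_k(\cdot,Q(\cdot,t))$ with $T=2^k$, and use Cauchy–Schwarz in $k$:
$$|\rho(\theta,Q(\theta,t))-\rho(\theta',Q(\theta',t))|^2\le CK\int_I\Phi(\vartheta,Q(\vartheta,t))\,d\vartheta.\tag{5}$$

Consider the bands $J=[(jh)^{3/2},((j+1)h)^{3/2}]$ that meet $[h,1/2]$. There are $O(1/h)$ of them. With $\kappa=(\min J)^{1/3}$ we have $|J|\asymp\kappa h$, and $\rho\asymp\kappa$ at all levels in $[\min J,\max J+\varepsilon]$. Define a nonatomic measure on angles by
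$$\mu_J(I)=K\int_I\int_{Q(\vartheta,\min J)}^{Q(\vartheta,\max J)}\Phi(\vartheta,s)\,ds\,d\vartheta.$$
The total masses $|\mu_J|$ sum to at most $CK^2$. For $t,t'\in J$, use (4), (5), Cauchy–Schwarz and $dt=\rho\,ds$ to get
$$\begin{aligned}|Q(\theta,t')-Q(\theta,t)-Q(\theta',t')+Q(\theta',t)|&\le C\kappa^{-2}|J|^{1/2}\{\kappa\mu_J(I)\}^{1/2}\\&\le C\kappa^{-1}\sqrt{h\mu_J(I)}.\end{aligned}\tag{6}$$

**Step 2** (*Selection of anchors*). Fix a band $J$. Successively choose points $x_j\in\mathbb B$ with $t_j=D(x_j,\tilde F)\in J$, together with minimizing halfplanes $H_j=H(\theta_j,x_j\cdot e_j)$, where $e_j=e(\theta_j)$. Require that
$$\tilde F\{H(\theta_i,x_j\cdot e_i)\}>t_j+\varepsilon\quad\text{for all }i<j,\tag{7}$$
and continue as long as possible.

We have $x_i\cdot e_i=Q(\theta_i,t_i)$. For $i<j$, the definition of depth and (7) give
$$x_i\cdot e_j\ge Q(\theta_j,t_i),\qquad x_j\cdot e_i\ge Q(\theta_i,t_j)+c\varepsilon/\kappa.$$
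Adding these inequalities and using (6),
$$\kappa(x_j-x_i)\cdot(e_i-e_j)\ge c\varepsilon-C\sqrt{h\mu_J(I_{ij})},\tag{8}$$
where $I_{ij}$ is the interval between the two angles. Inequality (8) is symmetric in $i,j$, and it shows that the angles are distinct.

Restrict attention to one quarter of the circle. Let $e^\perp=de/d\theta$, and define the uniformly bounded numbers
$$z_i=\kappa\{\theta_i-x_i\cdot e^\perp(\theta_i)\}.$$
Suppose that $\alpha=\theta_j-\theta_i>0$, and let $\bar\theta$ be the midpoint. Then $e_i-e_j=-2\sin(\alpha/2)e^\perp(\bar\theta)$. Since $|x_i|,|x_j|\le1$, we also have $\kappa(x_i-x_j)\cdot e^\perp(\bar\theta)\le z_j-z_i$. Hence
$$2\sin(\alpha/2)(z_j-z_i)\ge c\varepsilon-C\sqrt{h\mu_J(I_{ij})}.\tag{9}$$

**Step 3** (*Counting anchors*). Without its last term, (9) would give the $\varepsilon^{-1/2}$ count familiar from polygonal approximation [4]. We show that the number of selected points is $O(\nu_J)$, where
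$$\nu_J=w^{-1}+h|\mu_J|/\varepsilon^2.$$

Divide the quarter circle into consecutive arcs $I_l$ of length $w$, the last possibly shorter. Let $T_l$ be the maximum minus the minimum of the $z_i$ with $\theta_i\in I_l$, and put $T_l=0$ for empty arcs.

Take two successive nonempty arcs among those whose indices have a given parity. They are at least $w$ apart. By (9), the maximum of $z$ on the first exceeds its minimum on the second by at most $Cw^{-1}\sqrt{h\mu_J(I)}$, where $I$ is the hull of the two arcs. There are $O(1/w)$ such hulls, with bounded overlap. Telescoping for each parity and applying Cauchy–Schwarz gives
$$\sum_lT_l\le C+Cw^{-3/2}\sqrt{h|\mu_J|}\le C+C\sqrt{\nu_Jw}\le C\nu_Jw.$$

Now split $I_l$ into $m_l\le1+Ch\mu_J(I_l)/\varepsilon^2$ subarcs, on each of which the right side of (9) is at least $c\varepsilon/2$. Suppose that a subarc of length $\alpha$ contains $k$ selected angles. Take square roots in (9) for consecutive angles and sum. Cauchy–Schwarz gives $k\le1+C\sqrt{\alpha T_l/\varepsilon}$. Since $\sum_lm_l\le C\nu_J$ and $\varepsilon=w^2$, the total is at most
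$$\sum_lm_l+C\sum_l\sqrt{m_lT_l/w}\le C\nu_J.$$

This bound applies at every finite stage, so the selection stops. Over all bands the number of anchors is at most
$$C\sum_J\nu_J\le C\{(hw)^{-1}+hK^2/\varepsilon^2\}\le CK\varepsilon^{-5/4}.$$

If $D(x,\tilde F)\in J$, then (7) fails for $x$ and some anchor $H_i$ of that band. The translate $H$ of $H_i$ through $x$ satisfies $\tilde F(H)\le D(x,\tilde F)+\varepsilon$. The two halfplanes are nested, and their $\tilde F$-masses differ by at most $|J|+\varepsilon$. Hence $\lambda(H\triangle H_i)\le Ch$.

If $D(x,\tilde F)<h$, a minimizing halfplane has $\lambda$-measure at most $Ch$, so one additional anchor missing $\mathbb B$ suffices. Since $D(\cdot,\tilde F)\le1/2$, the claim follows.

**Step 4** (*Encoding*). Let $\mathcal H$ consist of the $O(\varepsilon^{-2})$ halfplanes whose parameters lie on an $\varepsilon$-grid of $[0,2\pi]\times[-2,2]$. Within $\mathbb B$, every halfplane is contained in a member of $\mathcal H$ whose $\lambda$-measure is larger by at most $C\varepsilon$. We may therefore take all halfplanes in the claim from $\mathcal H$, with $C\varepsilon$ in place of $2\varepsilon$ and a bound $C_1h$ for the symmetric difference. Record the anchors and numbers $\hat F_i\in\varepsilon\mathbb Z$ within $\varepsilon$ of $F(H_i)$.

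Next use an energy increment, as in [6]. Let $\bar f=dF/d\lambda$ and
$$\mathcal S=\{1_H-1_{H'}:H,H'\in\mathcal H,\ \lambda(H\triangle H')\le C_1h\}.$$
Start from $v=0$. While some $\xi\in\mathcal S$ has $\langle\bar f-v,\xi\rangle>\varepsilon$ in $L^2(\lambda)$, record $\xi$ and add $\varepsilon\xi/(C_1h)$ to $v$. Each step lowers $\|\bar f-v\|_2^2$ by at least $\varepsilon^2/(C_1h)$. The process thus stops after $O(h/\varepsilon^2)$ steps, with $|\langle\bar f-v,\xi\rangle|\le\varepsilon$ on $\mathcal S$.

From the record define, for $x\in\mathbb B$,
$$\hat D(x)=\min\{\hat F_i+\langle v,1_H-1_{H_i}\rangle:\ H\in\mathcal H,\ x\in H,\ \lambda(H\triangle H_i)\le C_1h\},$$
where the minimum is over both $i$ and $H$. Put $\hat D=0$ outside $\mathbb B$. Each term is within $2\varepsilon$ of $F(H)\ge D(x,F)$. By the claim, some term is at most $D(x,F)+C\varepsilon$. Thus $\|\hat D-D(\cdot,F)\|_\infty\le C\varepsilon$.

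The record has $O(K\varepsilon^{-5/4})$ entries, each with $\varepsilon^{-O(1)}$ possible values. The logarithm of the number of records is therefore $O(K^2\varepsilon^{-5/4})$. ∎

All lower bounds come from the next lemma. Put $N_\varepsilon=\varepsilon^{-2p/(p+1)}$ for $p\ge3$, and $N_\varepsilon=\varepsilon^{-5/4}\{\ln(1/\varepsilon)\}^{-1/2}$ for $p=2$.

**Lemma 2.** *For small $\varepsilon$ there is a finite nonempty family $\mathcal G$ of functions with $|g|\le1/2$ and $\int g\,d\lambda=0$ such that*
$$\Delta_g=D(\cdot,(1+g)\lambda)-D(\cdot,(1-g)\lambda)$$
*has the following properties.*

*(a) $\|\Delta_g\|_2\le C\varepsilon$ for every $g\in\mathcal G$.*

*(b) For every measurable $y:\mathbb B\to\{-1,1\}$, the fraction of $g\in\mathcal G$ for which*
$$R(y,g):=\int|\Delta_g|\,1\{y\Delta_g<0\}\,d\lambda\le c\varepsilon$$
*is at most $\exp(-cN_\varepsilon)$.*

**Proof.** For a unit vector $u$, put
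$$S(s)=\lambda\{z:z\cdot u\ge s\},\qquad W(u,s)=\int_{z\cdot u\ge s}g\,d\lambda,\qquad\hat x=x/|x|.$$
Then $D(x,(1\pm g)\lambda)=\min_u\{S(x\cdot u)\pm W(u,x\cdot u)\}$. Since $-S'\ge c$ on $[-3/4,3/4]$,
$$S(x\cdot u)-S(|x|)\ge c|x|\,|u-\hat x|^2,\qquad0<|x|\le3/4.\tag{10}$$
Below, $\sigma$ is a vector of independent uniform signs.

**Step 1** (*The linear term for $p\ge3$*). Put $h=\varepsilon^{2/(p+1)}$. Choose $N\asymp h^{-p}$ disjoint balls of radius $h$, with centers $z_k$, inside $\{1/4\le|z|\le1/2\}$. Let $\chi\ne0$ be smooth, radial and supported in $\mathbb B$, scaled so that its $p$-fold Laplacian $\psi$ satisfies $|\psi|\le1$. Set
$$g(z)=\delta\sum_k\sigma_k\psi\{(z-z_k)/h\}.$$
The constant $\delta\le1/2$ is fixed in Step 2. Until then, constants do not depend on it. We have
$$W(u,s)=\delta h^p\sum_k\sigma_k\Psi\{(s-z_k\cdot u)/h\},$$
where $\Psi\not\equiv0$ is smooth and supported in $[-1,1]$. At most $Ch^{1-p}$ terms are nonzero at any $(u,s)$.

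Let $U(x)=W(\hat x,|x|)$. Then $\mathrm EU(x)^2\le C\delta^2\varepsilon^2$. Integrating in polar coordinates over directions with $z_k\cdot u\ge1/8$ shows that each $k$ contributes at least $c\delta^2h^{2p+1}$ to $\mathrm E\|U\|_2^2$. Thus $\mathrm E\|U\|_2^2\ge c\delta^2\varepsilon^2$. Together with the pointwise bound, Khintchine's inequality gives $\mathrm E\|U\|_1\ge c\delta\varepsilon$.

For any real vector $\sigma$, Plancherel's identity gives
$$\|U\|_2^2\le C\iint W^2\,ds\,du\le C\int\frac{|\hat g(\xi)|^2}{|\xi|^{p+1}}\,d\xi\le\frac{C\delta^2\varepsilon^2|\sigma|^2}N.\tag{11}$$
To verify the last inequality, let $\tilde g$ be defined as $g$ with $\chi$ in place of $\psi$. Both functions have squared $L^2$ norm at most $C\delta^2h^p|\sigma|^2$, and $|\hat g|=|h\xi|^{2p}|\hat{\tilde g}|$. The integrand is thus at most $h^{p+1}|\hat g|^2$ for $|h\xi|\ge1$, and at most $h^{p+1}|\hat{\tilde g}|^2$ otherwise.

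For sign vectors, (11) gives $\|U\|_2\le C\delta\varepsilon$. Combined with the lower bound on $\mathrm E\|U\|_1$, this yields a constant $c_1>0$ such that
$$\Pr(\|U\|_1\ge c_1\delta\varepsilon)\ge c_1.\tag{12}$$
For fixed $y$, (11) also bounds the sum of squared coefficients of the linear form $\sigma\mapsto\int yU\,d\lambda$ by $C\delta^2\varepsilon^2/N$. Hoeffding's inequality gives
$$\Pr\Big(\int yU\,d\lambda\ge c_1\delta\varepsilon/4\Big)\le e^{-cN}.\tag{13}$$

**Step 2** (*The nonlinear remainder for $p\ge3$*). Let
$$d_\pm(x)=D(x,(1\pm g)\lambda)-S(|x|)\mp U(x).$$
For $|x|>3/4$ these vanish, because $|W|\le Ch$ and $W(u,s)=0$ for $s\ge1/2$. For $0<|x|\le3/4$, put $V(u)=W(u,x\cdot u)$. By (10),
$$|d_\pm(x)|\le\sup_u\{|V(u)-V(\hat x)|-c|x|\,|u-\hat x|^2\}.$$

Let $Z_r^{2p}$ be the average of $|\nabla V|^{2p}$ over the spherical cap $|u-\hat x|\le r$. Khintchine's inequality gives $(\mathrm EZ_r^{2p})^{1/(2p)}\le C\Lambda$, where $\Lambda=\delta\varepsilon/h$. By Morrey's inequality, the oscillation of $V$ on this cap is at most $CrZ_r$. Summing over $r=2,1,1/2,\ldots$,
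$$|d_\pm(x)|\le\sum_r(CrZ_r-c|x|r^2)_+\le C\sum_r\min\Big\{rZ_r,\frac{Z_r^3}{|x|^2r}\Big\}.$$
Since $2p\ge6$, splitting the sum at $r=\Lambda/|x|$ gives $(\mathrm Ed_\pm(x)^2)^{1/2}\le C\Lambda^2/|x|$.

For $p\ge3$ we have $\varepsilon\le h^2$, and $|x|^{-2}$ is integrable. Therefore
$$\mathrm E\|\Delta_g-2U\|_2^2\le C\delta^4\varepsilon^2.$$
Fix $\delta$ so small that $\|\Delta_g-2U\|_2\le c_1\delta\varepsilon/4$ with probability at least $1-c_1/2$. Let $\mathcal G$ correspond to the signs satisfying both this bound and the event in (12). They form a fraction at least $c_1/2$ of all signs, and (a) holds. On this set,
$$2R(y,g)=\|\Delta_g\|_1-\int y\Delta_g\,d\lambda\ge\tfrac32c_1\delta\varepsilon-2\int yU\,d\lambda.$$
Thus (13) proves (b).

**Step 3** (*The construction for $p=2$*). Choose a smooth even function $\psi$, supported in some $(-B,B)$, with
$$\psi=1\text{ on }[-1,1],\qquad-\tfrac1{10}\le\psi\le1,\qquad\int\psi=0.$$
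It is the second derivative of a compactly supported function. Let $\chi$ be a smooth probability density supported in $(-1/2,1/2)$. Put
$$h=C_1\varepsilon^{3/4}\sqrt{\ln(1/\varepsilon)},\qquad w=C_2\sqrt\varepsilon.$$
Take unit vectors $u_l$ spaced by $w$ in an arc of length one, and offsets $s_m\in[1/4,1/2]$ spaced by $C_3h$. The constants $C_1,C_2,C_3$ will be large, with $C_3>2B+2$. The number of pairs $(l,m)$ is $N\asymp(hw)^{-1}\asymp N_\varepsilon$. Define
$$g(z)=\frac{\pi\varepsilon}h\sum_{l,m}\sigma_{lm}\,\psi'\Big(\frac{z\cdot u_l-s_m}h\Big)\chi(z\cdot u_l^\perp).$$
This function is supported in $\mathbb B$ and has integral zero.

At each point, each $l$ contributes at most one term, so the squared coefficients sum to at most $C\varepsilon^{3/2}/h^2$. Also, $g$ is $C/\varepsilon$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $c\varepsilon$. For large $C_1$, at least half of all signs give $|g|\le1/2$. These signs define $\mathcal G$.

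Let $W_l$ be the contribution of direction $l$ to $W$. Suppose that $u$ makes a signed angle in $(-\pi/2,\pi/2)$ with $u_l$, whose tangent is $\tau$. With $x_1=x\cdot u_l$ and $x_2=x\cdot u_l^\perp$,
$$W_l(u,x\cdot u)=-\varepsilon\sum_m\sigma_{lm}\int\chi(t)\,\psi\Big(\frac{x_1+(x_2-t)\tau-s_m}h\Big)dt.\tag{14}$$
Reversing $u$ changes the sign of $W_l$, and $W_l=0$ for $u\perp u_l$. The translates of $\psi$ have disjoint supports, so $|W_l|\le\varepsilon$.

If $|\tau|\ge h$, at most $C|\tau|/h$ terms of (14) are nonzero. Two integrations by parts bound each by $C\varepsilon(h/|\tau|)^3$. Their absolute values thus sum to at most
$$C\varepsilon(h/\tau)^2,\tag{15}$$
with $C$ independent of $C_3$.

Consequently, the directions at angle at least $w/2$ from both $u$ and $-u$ contribute $O(\varepsilon h^2/w^2)=o(\varepsilon)$ in total. At most one direction remains. Hence $|W|\le2\varepsilon$, and (a) follows from (1).

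**Step 4** (*Reading the signs for $p=2$*). The boxes
$$\mathcal B_{lm}=\{x:|x\cdot u_l-s_m|\le h,\ |x\cdot u_l^\perp|\le\sqrt\varepsilon/10\}$$
are disjoint, have equal areas, and have total measure at least $c$. Let $x\in\mathcal B_{lm}$, and suppose that $\sigma_{lm}=1$. Since $S(x\cdot u_l)\le S(|x|)+\varepsilon/10$, the direction $u=u_l$ gives
$$D(x,(1+g)\lambda)\le S(|x|)-\tfrac9{10}\varepsilon+o(\varepsilon).$$

We next bound $S(x\cdot u)-W(u,x\cdot u)$ from below. If the angle between $u$ and $u_l$ is at least $w/2$, then (10) and $|W|\le2\varepsilon$ give the lower bound $S(|x|)$, provided that $C_2$ is large.

Otherwise use (14). The $m$th term of $-W_l$ is at least $-\varepsilon/10$. The other terms vanish when $|\tau|\le(C_3-B-1)h$. For larger $|\tau|$, (15) bounds their total by $\varepsilon/10$, provided that $C_3$ is large. The remaining directions contribute $o(\varepsilon)$. Thus
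$$D(x,(1-g)\lambda)\ge S(|x|)-\varepsilon/5-o(\varepsilon).$$

Replacing $g$ by $-g$ handles $\sigma_{lm}=-1$. We conclude that $\sigma_{lm}\Delta_g\le-\varepsilon/2$ on $\mathcal B_{lm}$, and hence
$$R(y,g)\ge\frac\varepsilon4\sum_{l,m}\Big\{\lambda(\mathcal B_{lm})+\sigma_{lm}\int_{\mathcal B_{lm}}y\,d\lambda\Big\}.$$
By Hoeffding's inequality, this exceeds $c\varepsilon$ except for a fraction $e^{-N/8}$ of all signs. This proves (b). ∎

**Proof of the remaining parts of Theorem 2.** The upper bound in (ii) is (i) with $P=\lambda$. For the lower bounds, suppose that $\|v-\Delta_g\|_1\le c\varepsilon$. Then $R(\operatorname{sign}v,g)\le c\varepsilon$. By Lemma 2(b), covering $\{\Delta_g\}$ at this radius requires at least $e^{cN_\varepsilon}$ balls.

Since $(1\pm g)\lambda\in\mathcal F_b$, differences of centers of a $(c\varepsilon/2)$-cover of $\mathcal T_b$ form such a cover. Thus $2\ln\mathcal N_1(c\varepsilon/2,\mathcal T_b)\ge cN_\varepsilon$. Monotonicity of the norms gives all $q$. ∎

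**Remark 1.** Step 1 of Lemma 2 is also valid for $p=2$, where $N\asymp\varepsilon^{-4/3}$. Since
$$\int U\operatorname{sign}v\,d\lambda\ge\|U\|_1-2\|U-v\|_1,$$
(12) and (13) show that the functions $H\mapsto F(H)$, $F\in\mathcal F_b$, have entropy at least $c\varepsilon^{-4/3}$. The proof of Theorem 2(i) gives the matching upper bound.

**Proof of Theorem 1.** We treat the two bounds in turn.

**Step 1** (*Upper bound*). Condition on $X$, and apply Lemma 1 with $s=\omega+\phi_1\Delta$ and $r=\phi_2\Delta$. Since $\phi_1+\phi_2\ne0$,
$$\mathrm E\|\hat\Delta-\Delta\|_n^2\le C\{\varepsilon^2+M^{-1}\ln\mathcal N_\infty(\varepsilon,\mathcal T_b)\}.$$
Take $\varepsilon=\overline r$ and use Theorem 2. The middle inequality of the theorem was noted in Section 2.3.

**Step 2** (*Lower bound*). We use Fano's method; see [22]. Choose $\varepsilon$ with $M\varepsilon^2=c_0N_\varepsilon$, where $c_0$ is small. Then $\varepsilon\asymp\underline r$. Draw $g$ uniformly from $\mathcal G$, and take $F=(1+g)\lambda$, $G=(1-g)\lambda$ and equal class probabilities. The attributes have law $\lambda$ for every $g$.

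Fix a rule $\hat y$ and a node $i$, and put
$$\ell_i=|\Delta_g(X_i)|\,1\{\hat y_i\Delta_g(X_i)<0\}.$$
Let $\Pr'$ be the law under which the links incident to $i$ are generated with $\Delta=0$, while all other links are unchanged.

Under $\Pr'$, the variable $X_i$ is independent of $(g,X_{-i},A)$. Regarding $\hat y_i$ as a function of $X_i$ gives a classifier $y$ determined by $(X_{-i},A)$, and $\mathrm E'\ell_i=\mathrm E'R(y,g)$.

Given $g$, the divergence of $(X_{-i},A)$ from its law under $\Delta=0$ is at most $CM\varepsilon^2$, by Lemma 2(a). Under the latter law $y$ is independent of $g$, so Lemma 2(b) applies. Data processing for the event $\{R(y,g)\le c\varepsilon\}$ gives
$$\Pr{}'\{R(y,g)\le c\varepsilon\}\le\frac{CM\varepsilon^2+\ln2}{cN_\varepsilon}\le\frac12.$$
Hence $\mathrm E'\ell_i\ge c\varepsilon/2$.

Given $(g,X)$, the true and modified laws differ in $2(n-1)$ links. The mean of their conditional divergence is at most $Cn^{1-\gamma}\varepsilon^2$. The inequalities of Pinsker and Cauchy–Schwarz give
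$$|\mathrm E\ell_i-\mathrm E'\ell_i|\le C\varepsilon(M\varepsilon^2/n)^{1/2}=o(\varepsilon),$$
because $\varepsilon=o(M^{-1/4})$ and $M\le n^2$. Averaging over $i$ completes the proof. ∎

**Proof of Theorem 3.** Let $P_n$ be the empirical distribution of all attributes. It is observed, and $F_n,G_n\le P_n/b$. Use the rule of Section 2.3 with the cover given by Theorem 2(i) for $P=P_n$ and $B=1/b$. Conditionally on $(X,Y)$, Lemma 1 bounds the risk by $C\{\varepsilon^2+M^{-1}\varepsilon^{-2p/(p+1)}\}$. Take $\varepsilon=M^{-(p+1)/(4p+2)}$. ∎

**Proof of Theorem 4.** For a law $P$, let $\Delta_{\beta,P}$ be the depth difference of the probability measures proportional to $\eta_\beta P$ and $(1-\eta_\beta)P$.

**Step 1** (*Identifiability*). Let $\pi_1=\int\eta_\beta\,dP$, and let $x$ tend from the interior of $\mathbb B$ to a boundary point $z$. Minimizing halfspaces at $x$ for $F$, $G$ and $P$ have $\lambda$-measure tending to zero. Their intersections with $\mathbb B$ are caps containing $x$, so they shrink to $z$. By continuity of $\eta_\beta$,
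$$\frac{\Delta_{\beta,P}(x)}{D(x,P)}\to\frac{\eta_\beta(z)}{\pi_1}-\frac{1-\eta_\beta(z)}{1-\pi_1}.$$
The odd part of this limit, as a function of $z$, is a positive multiple of $\tanh(\beta^\top z/2)$.

Suppose that $k_0+k_1\Delta_{\beta,P}=k_0'+k_1'\Delta_{\beta',P}$ holds $P$-almost everywhere, with $k_1\ne0$. The depths are continuous, so equality holds on $\mathbb B$. They vanish on the boundary, so $k_0=k_0'$. Divide by $D(x,P)$, pass to the boundary and take odd parts:
$$\tanh(\beta^\top z/2)=t\tanh(\beta'^\top z/2)\quad\text{for all }|z|=1,$$
for some constant $t$. The zero sets show that $\beta'$ is a nonzero multiple of $\beta$. The linear and cubic Taylor coefficients then give $\beta'=\pm\beta$.

**Step 2** (*Estimation*). Both class laws lie in $\mathcal F_{b'}$ with $b'=be^{-L}$. Maximize the likelihood over differences of centers of an $\varepsilon$-cover of $\mathcal T_{b'}$ and over an $\varepsilon$-grid for $(\omega,\phi_1,\phi_2)$, with $\varepsilon=\overline r$. Lemma 1, applied conditionally on $(X,Y)$, yields an estimate $\hat v$ with
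$$\|\hat v-v\|_n\to0\text{ in probability},\qquad v=\omega+(\phi_1+\phi_2)\Delta_{\beta,P}.$$
Under (3) this also uses $\|\Delta_n-\Delta_{\beta,P}\|_\infty\to0$, which follows from (1) and the Glivenko–Cantelli theorem for halfspaces.

Let $(\hat k_0,\hat k_1,\hat\beta)$ minimize $\|\hat v-k_0-k_1\Delta_{\beta',P_n}\|_n$ over $|k_0|\le L$, $|k_1|\le2L$ and $|\beta'|\le L$. The functions $\eta_{\beta'}1_H$ form a Glivenko–Cantelli class, so $\Delta_{\beta',P_n}\to\Delta_{\beta',P}$ uniformly in $x$ and $\beta'$. By (1), the map $\beta'\mapsto\Delta_{\beta',P}$ is Lipschitz in the supremum norm. The uniform law of large numbers therefore gives
$$\|v-\hat k_0-\hat k_1\Delta_{\hat\beta,P}\|_{L^2(P)}\to0\quad\text{in probability}.$$

Compactness and Step 1 imply that $\min(|\hat\beta-\beta|,|\hat\beta+\beta|)\to0$ in probability. Assign node $i$ to class 1 when $\hat\beta^\top X_i\ge0$. The uniform law of large numbers for linear classifiers, together with $P(\beta^\top X=0)=0$, gives the stated limit. ∎
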